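\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\conf}{\mathrel{\#}}
\newcommand{\E}{\mathbb{E}}

\title{Simultaneously Small Proofs and Disproofs for Modal Logic K Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Minimal Proof Search (MPS) takes a state of a game automaton and a formula of Multi-agent Modal Logic K, and returns a cheapest proof or a cheapest disproof.
Its answer is minimal for the formula as written, but an equivalent formula may have far cheaper (dis)proofs.
We determine how much of this loss can be removed by rewriting the formula before the search.
Automata are finitely branching, the cost of a (dis)proof is its number of atom and modal nodes, and the rewritten formula may have any length.

Let $k$ be the least cost that an equivalent formula attains at a given state.
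Every formula has a rewriting whose minimal proofs always cost at most $k^2$, and another whose minimal disproofs do.
For a single rewriting that must serve for both, the best bound in terms of $k$ alone is $2^{\Theta(k\log k)}$.
Over any fixed finite sets of atoms and agents it is $2^{\Theta(k)}$.

On deterministic automata, with no limit on the number of atoms, the best bound is half-exponential.
For an explicit function $H$ with $H(H(x))=e^x$, cost $H(k^{O(1)})$ can be guaranteed for all large $k$, while cost $H(k^{1/21})$ cannot, even for propositional formulas.
\end{abstract}

\section{Introduction}

Multi-agent Modal Logic K (MMLK) expresses many questions about perfect information games.
The rules are given by an automaton, the question by a formula, and a model checker supports its answer with a proof or a disproof.
Saffidine's Minimal Proof Search (MPS)~\cite{Saffidine}, a relative of Proof Number Search~\cite{Allis}, looks for both in one tree and returns a (dis)proof of minimal cost.

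This minimality depends on how the question is phrased.
At a state with $N$ successors, disproving $\Diamond_a(p\wedge\neg p)$ requires a visit to each of them, whereas the equivalent formula $p\wedge\neg p$ is disproved at once.
Saffidine uses this formula to point out that reasoning about the formula can outperform MPS, and leaves such reasoning aside.
One might hope to do the reasoning in advance, by compiling each formula into an equivalent one on which MPS always returns a nearly best possible (dis)proof.

In this article, we determine how far this can be done.
We consider finitely branching automata and charge one unit for each atom or modal node of a (dis)proof.
Fix a formula, and let $k$ be the least cost that an equivalent formula attains at a state.
A rewriting has \emph{overhead} $g$ if its minimal (dis)proof costs at most $g(k)$ at every state.
The function $g$ may not depend on the formula, and we put no limit on the length of the rewriting or the time needed to find it.

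Proofs alone, or disproofs alone, can be obtained with overhead $k^2$.
Obtaining both from one formula is much more expensive.
The optimal overhead is $2^{\Theta(k\log k)}$, and it is $2^{\Theta(k)}$ for any fixed finite sets of atoms and agents (Theorems~\ref{thm:upper} and~\ref{thm:general}).
Thus no preprocessing of the formula brings the output of MPS within a polynomial of the best (dis)proof.

The answer changes on deterministic automata, where each transition label leads to at most one successor.
If the number of atoms is unrestricted, the possible overheads are, up to polynomial changes of argument and value, the functions $h$ such that $h(m)\geq m^t$ whenever $m\geq h(t)$.
Consequently the optimal growth is \emph{half-exponential}: it takes two applications of the function to reach an exponential (Theorem~\ref{thm:det}).
The lower bound already holds for propositional formulas.
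Half-exponential functions are known from circuit lower bounds~\cite{MVW}, where they are not believed to be the true answer.
Here they occur in both the upper and the lower bound.

The closest earlier work is on hazard-free formulas~\cite{Huffman} and on semantic minimization, for propositional logic~\cite{RLS} and for modal and temporal logics~\cite{GH,NGC}.
It seeks an equivalent formula whose three-valued evaluation succeeds whenever the known part of a model determines the answer.
In our terms, it asks whether a (dis)proof exists inside that part, and we ask how large the (dis)proof must be.
Lower bounds on the length of hazard-free formulas are known~\cite{IKS}, but a long formula can have small (dis)proofs, as decision trees show.

For Boolean functions, $k$ is essentially the certificate complexity at the given input.
Against the \emph{largest} certificate complexity over all inputs, a quadratic overhead follows from the classical decision tree construction~\cite{BI}.
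That construction gives no bound in terms of the input at hand.
The best lower bound that we can read off from earlier work is nearly quadratic: a Boolean formula whose minimal (dis)proofs cost at most $L$ yields a quantum algorithm with $O(L)$ queries~\cite{JK,Cornelissen}, and quantum query complexity can be nearly quadratic in certificate complexity~\cite{ABK}.
We know of no earlier superpolynomial lower bound on the overhead, nor of an upper bound independent of the formula.

Section~\ref{sec:def} defines the rewriting problem.
Section~\ref{sec:rewriting} constructs the rewritings, and Sect.~\ref{sec:lower} proves the matching lower bounds.
We end with the limitations of these results.

\section{Definitions}
\label{sec:def}

We recall the setting of~\cite{Saffidine} and then define the overhead of a rewriting.

\subsection{Game Automata and Formulas}

A \emph{signature} consists of finite non-empty sets $P$ of atoms and $\Sigma$ of agents.

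\begin{definition}
A \emph{game automaton} over a signature has a set $Q$ of states, a labelling $\pi:Q\to 2^P$, and a finite set $\delta(q,a)\subseteq Q$ of \emph{$a$-successors} for each state $q$ and agent $a$.
It is \emph{deterministic} if $|\delta(q,a)|\leq 1$ for all $q$ and $a$.
\end{definition}

By a \emph{state} we mean a state of any automaton over the signature.
Formulas are built from atoms with $\neg$, $\wedge$ and $\Box_a$, where $\Box_a\phi$ holds at $q$ if $\phi$ holds at all its $a$-successors.
We use the usual abbreviations $\vee$ and $\Diamond_a$, as well as $\bot=p\wedge\neg p$ and $\top=\neg\bot$ for a fixed atom $p$.
The empty disjunction is $\bot$ and the empty conjunction is $\top$.
We write $\theta\models\phi$ if every state that satisfies $\theta$ satisfies $\phi$.

\subsection{Proofs and Their Cost}

Negations cost nothing in~\cite{Saffidine}, so we tacitly put formulas in negation normal form when discussing their (dis)proofs.

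\begin{definition}
A \emph{proof} of a formula at $q$ is a tree of the following form.
\begin{itemize}
\item A literal that holds at $q$ is proved by a single node.
\item A proof of $\phi_1\wedge\phi_2$ has as subtrees a proof of each operand at $q$. A proof of $\phi_1\vee\phi_2$ has a proof of one operand.
\item A proof of $\Box_a\phi$ has as subtrees a proof of $\phi$ at each $a$-successor of $q$. A proof of $\Diamond_a\phi$ has a proof at one $a$-successor.
\end{itemize}
A \emph{disproof} of $\phi$ is a proof of $\neg\phi$.
The \emph{cost} of a (dis)proof is its number of literal and modal nodes.
\end{definition}

This is the cost function of~\cite[Example~3]{Saffidine} with unit prices.
Let $K(q,\phi)$ be the least cost of a proof of $\phi$ at $q$ if $q\models\phi$, and of a disproof otherwise.
It is the cost of the (dis)proof found by MPS.
Note that $K(q,\top)=K(q,\bot)=1$.

\subsection{The Rewriting Problem}

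A \emph{rewriting} of $\phi$ is a formula over the same signature that holds at the same states.
Let $K^*(q,\phi)$ be the minimum of $K(q,\psi)$ over all rewritings $\psi$ of $\phi$.
The rewritings $\theta\vee\phi$ and $\neg\theta\wedge\phi$ show that
\begin{equation}
\label{eq:basic}
K^*(q,\phi)\leq K(q,\theta)\quad\text{if $q\models\theta$, and $\theta\models\phi$ or $\theta\models\neg\phi$.}
\end{equation}

\begin{definition}
An \emph{overhead} is a non-decreasing function $g$ from positive integers to positive integers with $g(k)\geq k$.
It is \emph{achievable over a signature} if every formula $\phi$ over that signature has a rewriting $\psi$ such that
\[
K(q,\psi)\leq g(K^*(q,\phi))\quad\text{for all states $q$.}
\]
It is \emph{achievable} if it is achievable over every signature.
\end{definition}

We define \emph{achievable on deterministic automata} in the same way, with states restricted to deterministic automata throughout, including in the definitions of rewriting and of $K^*$.

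\section{Rewriting for Minimal Proof Search}
\label{sec:rewriting}

We first describe the part of an automaton that a (dis)proof inspects.
We then assemble rewritings from such descriptions.

\subsection{Patterns}

\begin{definition}
A \emph{pattern} is a finite rooted tree whose edges are labelled with agents, and in which each node carries a consistent set of literals and a set of agents called its \emph{marks}.
Its size $|S|$ is its total number of nodes, literals and marks.
The \emph{$a$-children} of $S$ are the subtrees joined to its root by an edge labelled $a$.

A pattern $S$ is a \emph{view} of $q$ if $q$ satisfies the literals of the root and, for each agent $a$, some injection sends each $a$-child of $S$ to an $a$-successor of $q$ of which it is a view. This injection must be onto if the root has the mark $a$.
\end{definition}

With $l$ ranging over the literals of the root and $C_a$ denoting the $a$-children, put
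\[
\chi(S)=\bigwedge_{l} l\;\wedge\bigwedge_{a\in\Sigma,\ S'\in C_a}\Diamond_a\chi(S')\;\wedge\bigwedge_{a\text{ mark of the root}}\Box_a\bigvee_{S'\in C_a}\chi(S').
\]
This is one conjunction. Repeated conjuncts and disjuncts are written once, in a fixed order.
Hence patterns of bounded height give finitely many formulas.
The construction is a variant of the cover modality of Janin and Walukiewicz~\cite{JW}.

\begin{proposition}
\label{prop:view}
\begin{enumerate}
\item[(i)] If $\psi$ has a proof of cost $k$ at $q$, then $q$ has a view $S$ with $|S|\leq 2k$ and $\chi(S)\models\psi$, whose height is at most the modal depth of $\psi$.
\item[(ii)] If $S$ is a view of $q$ of height $j$, then $\chi(S)$ has a proof at $q$ of cost at most $2^{j+1}|S|$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The \emph{position} of a proof node is the sequence of transitions followed to reach it.
The positions form a tree.
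Give each position the literals proved there, and the mark $a$ if a formula $\Box_a\beta$ is proved there.
The result $S$ is a view of $q$.
Each position has a literal or modal node, so there are at most $k$ positions.
There are also at most $k$ literals and marks.
By induction on $\alpha$, if $\alpha$ is proved at position $u$, then the subtree $S_u$ at $u$ satisfies $\chi(S_u)\models\alpha$.
For $\alpha=\Box_a\beta$, this holds because $u$ has the mark $a$ and $\beta$ is proved at all its $a$-children.

(ii) At the root, pay one unit for each literal, child and mark, or one unit if there are none.
The proof for each child is used at most twice.
Thus each node of $S$ is treated at most $2^j$ times, and treating every node once costs at most $2|S|$.
\qed
\end{proof}

Call a view $S$ \emph{decisive} for $\phi$ if $\chi(S)\models\phi$ or $\chi(S)\models\neg\phi$.
By Prop.~\ref{prop:view}, every state $q$ has a decisive view of size at most $2K^*(q,\phi)$.

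\begin{definition}
Patterns $S$ and $T$ \emph{conflict}, written $S\conf T$, if their roots carry complementary literals, or if the root of one has a mark $a$ and some $a$-child of the other conflicts with all $a$-children of the marked one.
\end{definition}

\begin{proposition}
\label{prop:conflict}
\begin{enumerate}
\item[(i)] If $S$ and $T$ do not conflict, then $\chi(S)\wedge\chi(T)$ is satisfiable.
\item[(ii)] If $S\conf T$ and $T$ is a view of $q$, then $\chi(S)$ has a disproof at $q$ of cost at most $2|S||T|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both parts are by induction on $|S|+|T|$.

(i) Take a new state satisfying the literals of both roots.
For each $a$-child $S'$ of $S$, give it an $a$-successor satisfying $\chi(S')\wedge\chi(T')$.
Here $T'$ is an $a$-child of $T$ not in conflict with $S'$ if the root of $T$ has the mark $a$.
Otherwise $T'$ is the pattern of size one, which conflicts with nothing.
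Do the same with $S$ and $T$ exchanged.
The new state satisfies every conjunct of $\chi(S)$ and of $\chi(T)$.

(ii) Complementary literals give cost one.
If the root of $T$ has the mark $a$ and the $a$-child $S'$ conflicts with all $a$-children of $T$, disprove $\Diamond_a\chi(S')$.
This costs at most $1+2|S'|(|T|-1)$.
If the root of $S$ has the mark $a$ and the $a$-child $T'$ conflicts with all $a$-children of $S$, disprove the box conjunct at the successor viewed by $T'$.
This costs at most $1+\max\{1,2(|S|-1)|T'|\}$.
\qed
\end{proof}

\subsection{One-Sided Rewriting}

Our first rewriting is in the spirit of semantic minimization~\cite{RLS,GH}.
It loses a factor that depends on the formula.

\begin{proposition}
\label{prop:omega}
Every formula $\phi$ has a rewriting $\omega$ and an integer $c_\phi$ such that $K(q,\omega)\leq c_\phi|A|$ for every state $q$ and every decisive view $A$ of $q$.
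\end{proposition}
\begin{proof}
Let $d$ be the modal depth of $\phi$.
Let $\omega$ be the disjunction of the finitely many formulas $\chi(S)$ such that $S$ has height at most $d+1$ and $\chi(S)\models\phi$.

Suppose that $\chi(A)\models\phi$.
Obtain a view $A'$ of $q$ by deleting from $A$ the nodes deeper than $d+1$ and the marks at depth $d+1$.
Any state $q'$ that falsifies $\phi$ has a view $T$ of height at most $d$ with $\chi(T)\models\neg\phi$, and $A\conf T$ by Prop.~\ref{prop:conflict}(i).
A conflict with $T$ depends only on nodes of depth at most $d+1$, and on literals and marks of depth at most $d$.
So $A'\conf T$, and $q'$ falsifies $\chi(A')$.
Hence $\chi(A')$ is a disjunct of $\omega$, and $\omega$ has a proof at $q$ of cost at most $2^{d+2}|A|$.
In particular, $\omega$ is a rewriting of $\phi$.

If $\chi(A)\models\neg\phi$, fix one pattern $S$ for each disjunct.
Each conflicts with $A$, so $K(q,\omega)\leq\max\{1,2|A|\sum_S|S|\}$.
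\qed
\end{proof}

\begin{remark}
\label{rem:depth}
For the nesting depth of modal nodes, which is another cost function of~\cite{Saffidine}, $\omega$ is exactly optimal at every state.
Indeed, a (dis)proof of depth $D$ gives a view with children and marks only at depths less than $D$, and the (dis)proofs built above use modal nodes only where the view has a child or a mark.
\end{remark}

\begin{proposition}
\label{prop:onesided}
Every formula $\phi$ has a rewriting $\psi$ with $K(q,\psi)\leq K^*(q,\phi)^2$ for all $q\models\phi$, and another with the same bound for all $q\not\models\phi$.
\end{proposition}
\begin{proof}
Let $q\models\phi$ and $k=K^*(q,\phi)$.
If $k\geq 2c_\phi$, then $K(q,\omega)\leq k^2$.
Otherwise take a rewriting with a proof of cost $k$ at $q$.
Delete the disjuncts that this proof never visits, and replace the unvisited arguments of boxes by $\bot$.
The resulting formula implies $\phi$, has length $O(k)$, and has a proof of cost $k$ at $q$.
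Since $k<2c_\phi$, finitely many formulas arise in this way.
Let $\psi$ be their disjunction with $\omega$.
For disproofs, apply this to $\neg\phi$ and negate the result.
\qed
\end{proof}

\subsection{Two-Sided Rewriting}

A disproof of the formula just built must refute all its disjuncts, and their number depends on $\phi$.
We avoid this by describing a view one item at a time.
The idea of branching only on the elements of an obstacle comes from the bounded search trees used for representative families~\cite{Monien}.
We always choose a smallest obstacle, so that one formula works against views of all sizes.

An \emph{extension} of a pattern adds to one node a literal, a mark, or a child of size one.
It \emph{uses} the atom or agent concerned.
A \emph{part} of $A$ is obtained by deleting literals, marks and proper subtrees, in such a way that a node keeping the mark $a$ keeps all its $a$-children.
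A part of a view of $q$ is a view of $q$.

\begin{lemma}
\label{lem:extend}
Let $S$ be a part of $A$. If $T$ conflicts with $A$ but not with $S$, then some extension of $S$ that uses an atom or agent occurring in $T$ is a part of $A$.
\end{lemma}
\begin{proof}
Suppose not.
Then each node of $S$ already has all the literals and children that it has in $A$ and that use symbols of $T$.
It therefore also has all such marks, since they could otherwise be added.
Whether a pattern conflicts with $T$ depends only on these items, so $S\conf T$.
\qed
\end{proof}

\begin{proposition}
\label{prop:alpha}
For every $\phi$ and $t\geq 1$ there is a formula $\alpha_t\models\phi$ with the following properties.
\begin{enumerate}
\item[(i)] If $q\models\phi$ has a decisive view of size at most $t$, then $\alpha_t$ has a proof at $q$ of cost at most $t^22^t$.
\item[(ii)] If $q\not\models\phi$ has a decisive view of size $b$, then $K(q,\alpha_t)\leq(2bt)^t$.
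\end{enumerate}
Over a fixed signature, the bound in (ii) can be replaced by $2^{O(t)}b$.
\end{proposition}
\begin{proof}
If $\chi(S)\not\models\phi$, let $T_S$ be a smallest pattern that does not conflict with $S$ and satisfies $\chi(T_S)\models\neg\phi$.
Such a pattern exists: by Prop.~\ref{prop:conflict}(ii), a decisive view of a state satisfying $\chi(S)\wedge\neg\phi$ qualifies.
For $|S|\leq t$, define
\[
\alpha(S)=\begin{cases}
\chi(S)&\text{if }\chi(S)\models\phi,\\
\bot&\text{if }\chi(S)\not\models\phi\text{ and }|S|=t,\\
\chi(S)\wedge\bigvee_{S'}\alpha(S')&\text{otherwise,}
\end{cases}
\]
where $S'$ ranges over the extensions of $S$ that use a symbol of $T_S$.
Let $\alpha_t=\alpha(S_0)$, where $S_0$ is the pattern of size one.
By induction, each $\alpha(S)$ implies $\phi$.

(i) Let $A$ be the view.
If $S$ is a part of $A$ and $\chi(S)\not\models\phi$, then $|S|<t$ and $A\conf T_S$.
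By Lemma~\ref{lem:extend}, one of the $S'$ is a part of $A$.
We thus follow a chain of at most $t$ parts of $A$ that ends in the first case of the definition.
Each formula $\chi(S)$ on the chain costs at most $t2^t$ by Prop.~\ref{prop:view}(ii).

(ii) Let $B$ be the view.
We show $K(q,\alpha(S))\leq(2bt)^{t-|S|+1}$ by downward induction on $|S|$.
This is clear if $\alpha(S)=\bot$.
Otherwise, if $S\conf B$, disprove $\chi(S)$ at cost at most $2bt$.
If $S$ does not conflict with $B$, then $\chi(S)\not\models\phi$ by Prop.~\ref{prop:conflict}(i), and $|T_S|\leq b$ by minimality.
There are at most $t$ nodes in $S$, at most $b$ symbols in $T_S$, and at most two extensions for each node and symbol.
So it suffices to disprove at most $2bt$ formulas $\alpha(S')$.

Over a fixed signature there are $2^{O(t)}$ patterns of size at most $t$, as each is described by a word of length $O(t)$.
Take instead for $\alpha_t$ the disjunction of those $\chi(S)$ with $|S|\leq t$ that imply $\phi$, and apply Prop.~\ref{prop:view}(ii) and~\ref{prop:conflict}.
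\qed
\end{proof}

\begin{theorem}
\label{thm:upper}
The overhead $(4k)^{5k}$ is achievable.
Over each fixed signature, an overhead $2^{O(k)}$ is achievable.
\end{theorem}
\begin{proof}
Let $\alpha_t$ and $\beta_t$ be given by Prop.~\ref{prop:alpha} for $\phi$ and $\neg\phi$ respectively.
With $N=c_\phi$, put
\[
\psi_{N+1}=\omega,\qquad \psi_t=\alpha_t\vee(\neg\beta_t\wedge\psi_{t+1})\quad(1\leq t\leq N).
\]
Each $\psi_t$ is a rewriting of $\phi$, and we use $\psi_1$.
Let $k=K^*(q,\phi)$, and take a decisive view of $q$ of size $b\leq 2k$.

Suppose that $b\leq N$.
If $q\models\phi$, disprove $\beta_1,\dots,\beta_{b-1}$ and prove $\alpha_b$.
Otherwise disprove $\alpha_1,\dots,\alpha_b$ and prove $\beta_b$.
If $b>N$, disprove all the $\beta_t$ or all the $\alpha_t$ accordingly, and then settle $\omega$ at cost at most $Nb\leq b^2$.
In each case the total is at most $b(2b^2)^b+b^22^b\leq(4k)^{5k}$.
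Over a fixed signature it is $2^{O(b)}$.
\qed
\end{proof}

\subsection{Deterministic Automata}

In a deterministic automaton, a path can be inspected at a cost close to its length, whatever the outcome.
This allows a much smaller overhead.

\begin{definition}
An overhead $h$ is \emph{steep} if $h(m)\geq m^t$ for all positive integers $m$ and $t$ with $m\geq h(t)$.
\end{definition}

The next construction chooses at each step between the decision tree step of~\cite{BI} and a branching step.
The threshold for this choice grows with the number of steps taken.

\begin{proposition}
\label{prop:detupper}
If $h$ is steep, then $k\mapsto h(4k^2)^4$ is achievable on deterministic automata.
\end{proposition}
\begin{proof}
\emph{Reduction to a Boolean function.}
Take Boolean variables $p_w$ for $p\in P$ and $w\in\Sigma^*$, and $e_w$ for non-empty $w\in\Sigma^*$, each of \emph{weight} $|w|+1$.
An assignment $z$ defines a deterministic tree.
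Its states are the words all of whose non-empty prefixes $u$ have $e_u=1$, and the $p_w$ give the labels.
Let $f(z)$ be the truth value of $\phi$ at the root.
It depends on finitely many variables.

Write $\Diamond_w$ for the sequence of diamonds spelling $w$.
A state $q$ gives an assignment $z(q)$ by reading $p_w$ as $\Diamond_wp$ and $e_w$ as $\Diamond_w\top$.
The tree of $z(q)$ is the unravelling of $q$.
So this substitution turns any Boolean formula for $f$ into a rewriting of $\phi$, in which each variable is proved or disproved at a cost at most its weight.

A \emph{certificate} is a consistent set of literals that forces the value of $f$.
Take a (dis)proof of cost $k=K^*(q,\phi)$ for some rewriting.
Record $p_w$ for each literal node on $p$ at position $w$, and $e_{wa}$ for each modal node on $a$ at position $w$.
Every assignment that agrees with $z(q)$ on these variables admits the same (dis)proof.
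Hence $z(q)$ satisfies a certificate $\gamma$ of total weight at most $k(k+1)\leq b$, where $b=2k^2$.

\emph{The formula.}
We define a formula $F(f,t)$ for $f$, and use $F(f,1)$.
If $f$ is constant, it is $\top$ or $\bot$.
Otherwise let $\rho$ be a certificate of least weight among those that force $0$, if $t$ is odd, or $1$, if $t$ is even.
\begin{itemize}
\item If $\rho$ has weight at most $h(t)$, query all its variables in a decision tree, writing each test as $(v\wedge F_1)\vee(\neg v\wedge F_0)$. At the leaf with answers $\sigma$, put $F(f|_\sigma,t+1)$.
\item Otherwise take, for odd and even $t$ respectively,
\[
\bigvee_{l\in\rho}\bigl(\neg l\wedge F(f|_{\neg l},t+1)\bigr)
\quad\text{or}\quad
\bigwedge_{l\in\rho}\bigl(l\vee F(f|_{\neg l},t+1)\bigr).
\]
\end{itemize}
Each step fixes a variable on which $f$ depends, so the recursion ends, and the formula computes $f$.

\emph{The cost.}
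We build a (dis)proof for $z=z(q)$ that makes recursive calls only to restrictions consistent with $z$.
In each call, the literals of $\gamma$ on unfixed variables still form a certificate.
Call a step \emph{opposite} if $\rho$ forces the value opposite to $f(z)$.
Then some $l\in\rho$ has $\neg l\in\gamma$.
There are three cases.
\begin{enumerate}
\item A decision tree step costs at most $h(t)$ and makes one call. If it is opposite, it fixes a variable of $\gamma$.
\item An opposite step of the second kind is settled by choosing $l$ with $\neg l\in\gamma$. It costs at most $b$, makes one call, and fixes a variable of $\gamma$.
\item In any other step, the weight of $\rho$ exceeds $h(t)$, and it is at most $b$ by minimality. Each $l\in\rho$ that holds in $z$ settles its own operand, and each other $l$ causes a call. The step costs at most $b$ and makes at most $b$ calls.
\end{enumerate}
Every second step is opposite, so each chain of calls reaches a constant or stops within $2b$ steps.
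Each step costs at most $h(2b)$.
Let $t_0$ be the largest $t$ with $h(t)<b$, or $0$ if there is none.
The third case requires $t\leq t_0$, so there are at most $b^{t_0}$ maximal chains.
Steepness gives $b^{t_0}\leq h(b)$.
The total cost is at most $h(b)(2b\,h(2b)+1)\leq h(2b)^4$.
\qed
\end{proof}

\section{Optimality of the Rewritings}
\label{sec:lower}

Both lower bounds start from the correspondence of Karchmer and Wigderson between formulas and partitions into rectangles~\cite{KW}.
We cannot bound the number of rectangles, since the rewriting may be long.
We only know that each row and each column meets few of them.

The \emph{components} of a formula are its occurrences of literals and of modal subformulas that are not in the scope of a modality.
A (dis)proof of cost $L$ visits at most $L$ components.

\begin{lemma}
\label{lem:meet}
A proof of $\psi$ at one state and a disproof of $\psi$ at another visit exactly one common component.
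\end{lemma}
\begin{proof}
Descend from the root of $\psi$.
At each conjunction or disjunction, one of the two trees visits both operands and the other visits exactly one.
\qed
\end{proof}

\subsection{General Automata}

We construct two families of states for which the common component reveals the answer to a hard communication problem.
Large numbers of duplicate successors make all other ways of separating the states expensive.

Fix an integer $M$.
Write $s\approx t$ if no formula has a proof of cost less than $M$ at one of the states $s,t$ and a disproof of cost less than $M$ at the other.
This relation is reflexive and symmetric.

\begin{lemma}
\label{lem:approx}
Let $s$ and $t$ have the same labels.
Suppose that for each agent $a$, either $t$ has at least $M$ $a$-successors, or every $a$-successor of $s$ is $\approx$ to some $a$-successor of $t$.
Suppose the same with $s$ and $t$ exchanged.
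Then $s\approx t$.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{lem:meet} gives a component proved at one state and disproved at the other, both at cost less than $M$.
It is not a literal.
Up to negation and symmetry, it is a formula $\Box_a\gamma$ proved at $t$ and disproved at $s$.
So $t$ has fewer than $M$ $a$-successors, and $\gamma$ is proved at each of them and disproved at some $a$-successor of $s$, all at cost less than $M$.
This contradicts the hypothesis.
\qed
\end{proof}

\begin{lemma}
\label{lem:gadget}
Let $J$ be a finite set and $p$ an atom.
There are formulas $\xi_j$ for $j\in J$, independent of $M$, and unlabelled states $A(U)$ and $B(W)$ for $U,W\subseteq J$, such that
\begin{itemize}
\item $\xi_j$ has a proof of cost at most $\ell$ at $A(U)$ if $j\in U$;
\item $\xi_j$ has a disproof of cost at most $\ell$ at $B(W)$ if $j\in W$;
\item $A(U)\approx B(W)$ if $U\cap W=\emptyset$.
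\end{itemize}
One can take $\ell=2$ with $|J|$ agents, or $\ell=2\lceil\log_2|J|\rceil+2$ with one agent.
\end{lemma}
\begin{proof}
Let $o$ and $o_p$ be states without successors, labelled $\emptyset$ and $\{p\}$.
With one agent for each $j$, put $\xi_j=\Diamond_jp$.
The $j$-successors of $A(U)$ are $M$ copies of $o$, together with $o_p$ if $j\in U$.
Those of $B(W)$ are $o$, together with $o_p$ if $j\notin W$.
The first two claims are immediate, and the third follows from Lemma~\ref{lem:approx}.

With one agent, let $A(U)$ and $B(W)$ be roots of complete binary trees of height $\lambda=\lceil\log_2|J|\rceil$, in which exactly the right children are labelled $p$.
Identify $J$ with a set of leaves.
Give each leaf $j$, whether or not it is in $J$, the successors just described.
Put $\xi_j=\Diamond(l_1\wedge\Diamond(l_2\wedge\cdots\Diamond(l_\lambda\wedge\Diamond p)\cdots))$, where the literals $l_i$ describe the path to $j$.
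The proof and the disproof cost two units at each level and two at the end.
For the third claim, apply Lemma~\ref{lem:approx} to corresponding nodes, from the leaves upwards.
\qed
\end{proof}

Let $d$ be a prime, $n=d^4$ and $M=d^n$.
Let $\Pi=\mathbb{F}_d^2$, and let $\Lambda$ be the set of the $d^2$ non-vertical lines, seen as subsets of $\Pi$.
Each line has $d$ points, each point is on $d$ lines, and two lines share at most one point.
Call $x\in\Lambda^n$ and $y\in\Pi^n$ \emph{incident} if $y_i\in x_i$ for all $i$.

Apply Lemma~\ref{lem:gadget} to the disjoint union $J$ of $\{1,\dots,n\}$ and $\Pi$.
Given $x$ and $y$, a line $v$ and a point $u$, put
\[
U_v=\{i:x_i=v\}\cup v,\qquad U'_v=\{i:x_i=v\}\cup(\Pi\setminus v),\qquad W_u=\{i:y_i=u\}.
\]
All further transitions and modalities use one fixed agent.
Write $[s_1,\dots,s_r]$ for a new unlabelled state with successors $s_1,\dots,s_r$, and $[s_1,\dots,s_r]^M$ for one with $M$ copies of each.
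Define
\begin{align*}
s_x&=\bigl[\,[\,[A(U_v)]^M:v\in\Lambda\,]^M\,\bigr]^M,&
\theta_x&=\Diamond\textstyle\bigwedge_v\Diamond\Diamond\bigwedge_{j\in U_v}\xi_j,\\
t_y&=\bigl[\,[\,[B(\{i\}),B(\{y_i\})]\,]:i\leq n\,\bigr],&
\eta_y&=\Box\textstyle\bigvee_i\Box\Box(\neg\xi_i\vee\neg\xi_{y_i}),\\
s'_x&=\bigl[\,[\,[A(U'_v)]^M\,]:v\in\Lambda\,\bigr]^M,&
\theta'_x&=\textstyle\bigwedge_v\Diamond\Box\Diamond\bigwedge_{j\in U'_v}\xi_j,\\
t'_y&=\bigl[\,[\,[B(\{u\}),B(W_u)]:u\in\Pi\,]^M\,\bigr],&
\eta'_y&=\Box\textstyle\bigwedge_u\Diamond\Box(\neg\xi_u\vee\bigwedge_{i\in W_u}\neg\xi_i),
\end{align*}
and then add the label $p$ to $s'_x$ and $t'_y$.
In each row, the formula has a proof of cost $O(\ell n)$ at the state.
Indeed, only diamonds are applied at the states $[\cdots]^M$, and each of $\sum_v|U_v|$, $\sum_v|U'_v|$ and $\sum_u|W_u|$ is at most $2n$.

\begin{lemma}
\label{lem:incident}
If $x$ and $y$ are incident, then $\theta_x\wedge\eta_y$ is unsatisfiable and $s'_x\approx t'_y$.
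Otherwise $\theta'_x\wedge\eta'_y$ is unsatisfiable and $s_x\approx t_y$.
\end{lemma}
\begin{proof}
Suppose that they are incident.
A state satisfying $\theta_x\wedge\eta_y$ has a successor that satisfies the conjunction over $v$ and, for some $i$, the $i$-th disjunct.
For $v=x_i$, both $i$ and $y_i$ lie in $U_v$, which gives a contradiction two steps further down.
Next, take any $v$ and $u$.
If $W_u$ meets $U'_v$, then $u=y_i$ and $v=x_i$ for some $i$, so $u\in v$ and $u\notin U'_v$.
Thus $A(U'_v)$ is $\approx$ to $B(\{u\})$ or to $B(W_u)$.
By Lemma~\ref{lem:approx}, $[A(U'_v)]^M\approx[B(\{u\}),B(W_u)]$ for all $v$ and $u$.
Two more applications give $s'_x\approx t'_y$.

Now suppose that $y_i\notin x_i$.
For $v=x_i$ and $u=y_i$, we have $i,u\in U'_v$ and $i\in W_u$.
From a state satisfying $\theta'_x\wedge\eta'_y$, follow the first diamond for $v$, then the diamond for $u$, then the second diamond for $v$.
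The state reached satisfies both $\xi_u\wedge\xi_i$ and $\neg\xi_u\vee\neg\xi_i$, a contradiction.
Next, no set $U_v$ contains both $i$ and $y_i$.
So $[A(U_v)]^M\approx[B(\{i\}),B(\{y_i\})]$ for this $i$ and all $v$.
Two more applications of Lemma~\ref{lem:approx} give $s_x\approx t_y$, because $s_x$ has $M$ successors.
\qed
\end{proof}

\begin{proposition}
\label{prop:modallower}
There are a formula $\phi$ and a finite set of states $q$ with $K^*(q,\phi)=O(\ell n)$, such that every rewriting $\psi$ of $\phi$ has $K(q,\psi)\geq n^{n/8}$ at one of these states.
\end{proposition}
\begin{proof}
The states are $q_x=[s_x,s'_x]^M$ and $q'_y=[t_y,t'_y]$.
They have proofs of cost $O(\ell n)$ of, respectively,
\[
\Theta_x=\Diamond(\neg p\wedge\theta_x)\wedge\Diamond(p\wedge\theta'_x)
\quad\text{and}\quad
\Gamma_y=\Box\bigl((\neg p\wedge\eta_y)\vee(p\wedge\eta'_y)\bigr).
\]
By Lemma~\ref{lem:incident}, $\Theta_x\wedge\Gamma_y$ is unsatisfiable for all $x$ and $y$.
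Put $\phi=\bigvee_x\Theta_x$.
Then $\Theta_x\models\phi$ and $\Gamma_y\models\neg\phi$, so~\eqref{eq:basic} gives the bound on $K^*$.

Suppose that a rewriting $\psi$ has (dis)proofs of cost at most $L<M$ at all these states, and fix them.
Consider the common component for $q_x$ and $q'_y$.
The two states have the same labels and no successors for the other agents, so it is a modal formula for the fixed agent.
It is not a box, since $q_x$ has at least $M$ successors.
So it is $\Diamond\gamma$, where $\gamma$ is proved at a copy of $s_x$ or of $s'_x$, and disproved at both $t_y$ and $t'_y$.
By Lemma~\ref{lem:incident}, the proof uses $s_x$ if and only if $x$ and $y$ are incident.

For a component $C$, let $X_C$ be the set of $x$ whose proof visits $C$ and continues from it to a copy of $s_x$.
Let $Y_C$ be the set of $y$ whose disproof visits $C$.
The rectangles $X_C\times Y_C$ partition the $d^{3n}$ incident pairs, and both $\sum_C|X_C|$ and $\sum_C|Y_C|$ are at most $Ld^{2n}$.

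In a non-empty rectangle, each line occurring in coordinate $i$ contains each point occurring in coordinate $i$.
So that coordinate has one line and at most $d$ points, or one point and at most $d$ lines.
Hence $|X_C||Y_C|\leq d^n$, and the Cauchy--Schwarz inequality gives
\[
d^{3n}=\sum_C|X_C||Y_C|\leq d^{n/2}\sum_C\sqrt{|X_C||Y_C|}\leq d^{n/2}Ld^{2n}.
\]
Thus $L\geq d^{n/2}=n^{n/8}$.
The same bound holds trivially if $L\geq M$.
\qed
\end{proof}

With $|J|$ agents, $\phi$ has modal depth five and we obtain $g(O(n))\geq n^{n/8}$ for every achievable $g$.
With one agent and one atom, and hence over any signature, we obtain $g(O(n\log n))\geq n^{n/8}$.
Consecutive values of $n$ differ by a factor of at most $16$ by Bertrand's postulate, and $g$ is non-decreasing.
Together with Theorem~\ref{thm:upper}, this proves our first main result.

\begin{theorem}
\label{thm:general}
An overhead $2^{O(k\log k)}$ is achievable, and every achievable overhead is $2^{\Omega(k\log k)}$.
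Over each fixed signature, an overhead $2^{O(k)}$ is achievable, and every overhead achievable over it is $2^{\Omega(k)}$.
\end{theorem}

\subsection{Deterministic Automata}

We now show that steepness is necessary.
We use the distributions on cliques and colourings that are standard in monotone complexity~\cite{Razborov,GoldmannHastad}.

Let $s$ be a positive integer, $c=4s^2$ and $r=c+1$.
Take the complete $r$-partite graph with $m$ vertices in each part.
A \emph{clique} $x$ consists of one vertex from each part, and a \emph{colouring} $y$ gives each vertex one of $c$ colours.
A set $X\times Y$ of pairs $(x,y)$ is \emph{pinned} if some edge lies in every $x\in X$ and is monochromatic under every $y\in Y$.

\begin{lemma}
\label{lem:clique}
Partition all pairs $(x,y)$ into non-empty rectangles $X\times Y$, so that each clique occurs in at most $L^+$ rectangles and each colouring in at most $L^-$.
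Suppose that pinned rectangles contain at least half of the pairs, and that $m\geq(32r^2L^+)^2$.
Then $L^-\geq m^{(s-1)/2}$.
\end{lemma}
\begin{proof}
Let $R=X\times Y$ be the rectangle containing a uniformly random pair, and let $\mu$ and $\nu$ be the densities of $X$ and $Y$.
Each rectangle has probability $\mu\nu$, so
\begin{equation}
\label{eq:density}
\E_R[1/\nu]=\textstyle\sum_R\mu\leq L^+,\qquad \E_R[1/\mu]=\sum_R\nu\leq L^-.
\end{equation}
For a vertex or edge $e$, let $\kappa_e$ be the fraction of cliques in $X$ that contain it.
For an edge $e$, let $Z_e(y)$ be $1-1/c$ if $e$ is monochromatic and $-1/c$ otherwise.
Put
\[
\Delta(R)=\sum_{\text{edges }e}\kappa_e\,\E_{y\in Y}Z_e(y).
\]
This is the mean over $R$ of $\sum_{e\subseteq x}Z_e(y)$, so $\E_R\Delta(R)=0$.

Let $\tau=r/\sqrt m<1$.
Call a vertex $v$ \emph{heavy} if $\kappa_v>\tau$.
There are at most $\sqrt m$ heavy vertices.
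Call an edge \emph{heavy} if both its ends are, and \emph{light} otherwise.

\emph{Light edges.}
Under a uniform colouring, the $Z_e$ are pairwise independent, with mean zero and variance at most $1/c$.
So $Z=\sum_{e\text{ light}}\kappa_eZ_e$ has second moment at most $\tau\binom r2/c=\tau r/2$.
Hence $(\E_{y\in Y}Z)^2\leq\tau r/(2\nu)$.
By~\eqref{eq:density}, the mean of this over $R$ is at most $r^2L^+/(2\sqrt m)\leq 1/64$.
Light edges therefore contribute at least $-1/8$ to $\E_R\Delta(R)$.

\emph{Heavy edges.}
A uniform clique contains $s$ or more heavy vertices with probability at most $(\sqrt m)^sm^{-s}=m^{-s/2}$.
For a uniform clique in $X$, this probability is at most $m^{-s/2}/\mu$.
So
\[
\frac1c\sum_{e\text{ heavy}}\kappa_e\leq\frac1c\left(\frac{s^2}2+\binom r2\frac{m^{-s/2}}\mu\right)=\frac18+\frac{r\,m^{-s/2}}{2\mu}.
\]
Each heavy edge contributes at least $-\kappa_e/c$ to $\Delta(R)$.
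If $R$ is pinned, the pinning edge is heavy and contributes one more than this.

Adding the contributions and using~\eqref{eq:density}, we find
\[
0\geq\frac12-\frac18-\frac18-\frac r2\,m^{-s/2}L^-.
\]
Hence $L^-\geq m^{s/2}/(2r)\geq m^{(s-1)/2}$.
\qed
\end{proof}

A rewriting need not be monotone.
To make its negative literals useless, we hide each edge among more atoms than a cheap proof can read.
The cost allowed for proofs then enters the value of $K^*$ on the side of disproofs, which is why the overhead gets composed with itself.

\begin{proposition}
\label{prop:detlower}
If $g$ is achievable on deterministic automata, even just for formulas $\phi$ without modalities, then $h(t)=g((7t)^4)^5$ is steep.
\end{proposition}
\begin{proof}
Let $m\geq h(t)$ and $s=2t+1$, so that $r\leq 37t^2$ and $r^2\leq(7t)^4$.
Put $L^+=g((7t)^4)$ and $L^-=g(m^3)$.
Since $L^+\geq\max\{r^2,1024\}$, we have $m\geq(L^+)^5\geq(32r^2L^+)^2$.

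Take atoms $p_{e,i}$ for each edge $e$ and each $i\in\{1,\dots,2L^+\}$.
There are at most $2r^2m^2L^+\leq m^3$ of them.
Let
\[
\phi=\bigvee_{x}\ \bigwedge_{e\subseteq x}\ \bigvee_{i}p_{e,i}.
\]
Choose an index $z_e$ for each edge, and define states without successors as follows.
The state $q_x$ has the labels $p_{e,z_e}$ for $e\subseteq x$.
The state $q'_y$ has the labels $p_{e,z_e}$ for the edges $e$ that are not monochromatic under $y$.
Then $q_x\models\phi$ and $K^*(q_x,\phi)\leq r^2$.
As $r>c$, we have $q'_y\not\models\phi$.
Applying~\eqref{eq:basic} to the conjunction of all literals true at $q'_y$ gives $K^*(q'_y,\phi)\leq m^3$.

Let $\psi$ be a rewriting with overhead $g$.
For each set of labels, fix a minimal (dis)proof of $\psi$ at the state with these labels and no successors.
These cost at most $L^+$ at each $q_x$ and at most $L^-$ at each $q'_y$.

Call $x$ \emph{bad} if its proof visits a literal on an atom $p_{e,z_e}$ with $e\not\subseteq x$.
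The proof at $q_x$ does not depend on the indices $z_e$ with $e\not\subseteq x$.
So if the indices are uniform and independent, each $x$ is bad with probability at most $L^+/(2L^+)=1/2$.
Fix indices for which at most half of the cliques are bad.

By Lemma~\ref{lem:meet}, grouping the pairs $(x,y)$ by their common component partitions them into rectangles.
Each clique occurs in at most $L^+$ of them and each colouring in at most $L^-$.
A modal formula has the same value at all states without successors.
So the common component is a literal on which $q_x$ and $q'_y$ differ, and its atom is some $p_{e,z_e}$.
If $x$ is not bad, then $e\subseteq x$, so the literal is positive.
Every clique in its rectangle then contains $e$, and every colouring makes $e$ monochromatic.
Thus pinned rectangles contain at least half of the pairs.
Lemma~\ref{lem:clique} gives $h(m)\geq g(m^3)=L^-\geq m^t$.
\qed
\end{proof}

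To express Prop.~\ref{prop:detupper} and~\ref{prop:detlower} as a growth rate, we use a standard functional square root of the exponential:
\[
H(u)=\begin{cases}
u+1/2&\text{if }0\leq u\leq 1/2,\\
e^{u-1/2}&\text{if }1/2\leq u\leq 1,\\
\exp(H(\ln u))&\text{if }u\geq 1.
\end{cases}
\]

\begin{lemma}
\label{lem:H}
The function $H$ is increasing and $H(H(u))=e^u$.
For $x\geq e$ and $a\geq 1$, we have $H(x)^a\leq H(x^a)$.
The function $h_0(t)=\lceil H((t+2)^3)\rceil$ is steep.
\end{lemma}
\begin{proof}
The function $H$ is continuous and commutes with $\exp$.
The relations $H(u)\geq u$ and $H(H(u))=e^u$ are checked directly on $[0,1]$, and extend to all $u\geq0$ by commutation.
Away from the junctions of the pieces, $H'\geq1$.
This is clear on $[0,1]$, and follows elsewhere by induction from $H'(u)=H'(\ln u)H(u)/u$.
So $H(u+v)\geq H(u)+v$ for $u,v\geq0$, and in particular $H(v)\geq v+1/2$.
Since $H(x)=\exp\exp H(\ln\ln x)$ for $x\geq e$, we obtain $H(x^a)\geq H(x)^a$ and $H(x)\geq x^{\sqrt e}\geq x^{3/2}$.

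Let $m\geq h_0(t)$.
Then $H(m)\geq H(H(t^3))=\exp(t^3)$.
Also $m\geq 27$, so $\ln m\geq e$ and $H(m)=\exp H(\ln m)\geq\exp((\ln m)^{3/2})$.
As $t\ln m\leq\max\{t^3,(\ln m)^{3/2}\}$, we get $h_0(m)\geq H(m)\geq m^t$.
\qed
\end{proof}

\begin{theorem}
\label{thm:det}
Some overhead $g$ with $g(k)\leq H((4k^2+2)^{24})$ is achievable on deterministic automata.
Every overhead achievable on deterministic automata, even just for formulas without modalities, exceeds $H(k^{1/21})$ for infinitely many $k$.
\end{theorem}
\begin{proof}
By Prop.~\ref{prop:detupper} and Lemma~\ref{lem:H}, we can take
\[
g(k)=h_0(4k^2)^4\leq H((4k^2+2)^3)^8\leq H((4k^2+2)^{24}).
\]
Now suppose that an achievable $g$ satisfies $g(k)\leq H(k^{1/21})$ for all large $k$.
For large $t$, the steep function of Prop.~\ref{prop:detlower} then satisfies $h(t)\leq H((7t)^{20/21})\leq H(t)$.
Hence $h(h(t))\leq H(H(t))=e^t$.
But steepness gives $h(h(t))\geq h(t)^t\geq t^t$, a contradiction.
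\qed
\end{proof}

\section{Conclusion and discussion}

We have determined how close the output of MPS can be brought, by rewriting its input formula, to the best (dis)proof of any equivalent formula.
When atom and modal nodes are counted, the optimal overhead is $2^{\Theta(k\log k)}$ in general and $2^{\Theta(k)}$ over a fixed signature.
On deterministic automata with unrestricted signatures, it is half-exponential in the sense of Theorem~\ref{thm:det}.
The lower bounds concern the (dis)proofs themselves, so they apply to any algorithm that outputs them.

The cause is the use of one formula for both answers.
A model checker that may keep one rewriting for proofs and another for disproofs needs only quadratic overhead (Prop.~\ref{prop:onesided}).
The cost function also matters, since for nesting depth a single rewriting is exactly optimal (Remark~\ref{rem:depth}).

The results have some limitations.
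Our rewritings can be very long, and we bound the cost of their (dis)proofs rather than the time needed to find them.
The hard formulas are also long, so better bounds in terms of both $k$ and the length of the formula are not excluded.
Proofs are trees here, as in MPS, and sharing subproofs would give a different cost.
Finally, the half-exponential lower bound uses a growing number of atoms, and we have not determined the overhead on deterministic automata over a fixed signature.

\end{document}
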